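# Exact Unsupervised Speech Recognition from Noisy Syllables

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (UASR) learns a recognizer from speech and text that are never paired. The guarantee for the entropy-constrained objective of SylCipher (Wang et al., 2026) needs perfect syllable boundaries, perfect clustering and a rank condition on the language. We remove all three by constraining the *collision entropy of subsequences* of the shared representation in place of its Shannon entropy. We allow deletions, replications, insertions and substitutions of any strength, provided that they treat all syllables alike and leave the tokens better than chance. Every minimizer then recovers the token-to-syllable map exactly, for every language in which this map is identifiable at all. The objective never estimates the noise, yet the amount of speech it needs has optimal order in the substitution noise. For almost all large-vocabulary languages in a random model, it also tolerates syllable-dependent noise. In contrast, Shannon entropy can mislabel every token at any positive substitution rate.

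## 1 Introduction

Most languages lack large transcribed speech corpora, which motivates training recognizers on unpaired speech and text (Baevski et al., 2021). SylCipher (Wang et al., 2026) does so with syllables. It cuts speech into syllable-like segments, clusters them into tokens, and models tokens and text through a shared representation of limited entropy.

The main theorem of that paper (its Theorem A.1) says that every minimizer of this objective is the true recognizer. Its first three assumptions are one-hot features, true boundaries and an optimal quantizer. Together they make the speech tokens an error-free substitution cipher of the text. Its sixth assumption supplies full column rank of the positional unigram matrix, so sentences must be at least as long as the vocabulary is large. The implemented system is far from both conditions. Its syllabifier makes frequent errors, and it uses 2048 English syllables with sequences of at most 100 tokens.

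We show that exact recovery needs neither condition once the entropy is chosen appropriately. Our contributions are as follows.

1. We prove **exact recovery at any noise level** for label-symmetric noise, which includes both noise models of Wang et al. (2026) acting together (Theorem A.1). The rank condition is replaced by a **necessary and sufficient** one: no nontrivial relabeling of the syllables preserves the language.
2. We extend exact recovery to **syllable-dependent noise** for all but an exponentially small fraction of the languages that are uniform on a set of equal-length sentences (Theorem C.1).
3. We give a **finite-sample guarantee** whose dependence on the substitution noise is optimal for each language, even against a learner who knows the noise (Theorem D.1).
4. We show that **the original constraint must be changed**. Under substitution noise it excludes all invertible encoders. Even with a relaxed budget, every Rényi order in $(0,\infty)$ except 2 fails on some full-rank language (Theorem E.1).

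**Paper organization.** Section 2 discusses earlier work, Section 3 sets up the noise model, Section 4 defines the objective, and Section 5 concludes. The formal statements and proofs are in Appendices A–E.

## 2 Related work

**Theory of unsupervised speech recognition.** Wang et al. (2023) obtain identifiability with known boundaries from spectral conditions that make the positional unigram matrix full rank. Yang et al. (2026) bound the excess classification error by the mismatch of speech distributions. They allow arbitrary token confusions and larger speech inventories, but assume aligned sequences of equal length and the same rank condition. Wang et al. (2026, Appendix C) bound the divergence caused by weak substitution noise, and argue informally that rare segmentation errors permit nearly correct recognition. Gupta (2026) studies joint segmentation and decipherment empirically. None of these works proves exact recovery under segmentation noise.

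**Subsequence statistics and symmetric noise.** The product rule for subsequence counts is classical (Lothaire, 1983, Chapter 6). Ban et al. (2019) use such counts for population recovery under deletions, and Cheraghchi et al. (2021) study mean statistics under general synchronization channels. Our entropy is built from a subsequence kernel (Lodhi et al., 2002). It is related to maximum mean discrepancy (Gretton et al., 2012) and to skipgram matching (Wang et al., 2024). In classification, van Rooyen et al. (2015) showed that a criterion linear in a kernel mean is immune to symmetric label noise.

The main new step here is Lemma A.4. Replications and insertions mix subsequences of different lengths, and the lemma controls this mixing uniformly over all languages. Our sample lower bound follows the lowest-distinguishing-moment principle of Abbe et al. (2018). Appendix C groups permutations by the number of symbols they move, as in graph alignment (Cullina and Kiyavash, 2017).

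## 3 Syllable-level recognition with a noisy syllabifier

Let $\mathcal Y$ be a set of $K\ge2$ syllables. A sentence $Y\sim p$ is a string of length at most $L$, and every syllable occurs with positive probability. The speech syllabifier outputs a string $X$ over a set $\mathcal X$ of $K$ tokens. The true recognizer is an unknown bijection $y^*:\mathcal X\to\mathcal Y$, applied symbol by symbol.

We model the noisy transcript $U:=y^*(X)$ by passing a sentence drawn from $p$ through two stages.

- *Segmentation noise.* Each occurrence of a syllable $a$ is independently replaced by a random, possibly empty, string $W_a$.
- *Clustering noise.* Each resulting symbol is independently kept with probability $\rho\in(0,1]$, and is otherwise redrawn uniformly from $\mathcal Y$.

The noise is *symmetric* if $W_{\pi a}$ has the law of $\pi(W_a)$ for every permutation $\pi$ of $\mathcal Y$. In that case put
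$$\mu:=\mathbb E|W_a|,\qquad \alpha:=\mathbb E\,\#_a(W_a)-\mathbb E\,\#_b(W_a)\quad(b\ne a),$$
where $\#_b$ counts occurrences of $b$. Thus $\alpha\le\mu$, and $\alpha>0$ means that the syllabifier is better than chance. Given an order $d$, let $\beta\ge0$ satisfy
$$\mu_r:=\mathbb E\tbinom{|W_a|}{r}\le\mu\beta^{r-1}<\infty\qquad(1\le r\le d).$$
If $|W_a|\le R$, then $\beta=(R-1)/2$ works, since $r!\ge2^{r-1}$.

The deletion-replication channel (DRC) of Wang et al. (2026) is the case in which $W_a$ consists of $T\sim P_T$ copies of $a$. It has $\alpha=\mu$. Their $K$-ary symmetric channel is our second stage, and the setting of their main theorem is $W_a=a$ and $\rho=1$.

**Subsequence counts.** Let $V=\mathbb R^{\mathcal Y}$, with basis $(e_a)$ and all-ones vector $\mathbf 1$, and let $V_0=\mathbf 1^\perp$. Unmarked norms are Euclidean or operator norms. Define
$$N_k(x):=\sum_{i_1<\dots<i_k}e_{x_{i_1}}\otimes\dots\otimes e_{x_{i_k}},\qquad s_k:=\mathbb EN_k(Y),\qquad t_k:=\mathbb EN_k(U).$$
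Permutations act on strings and tensors by relabeling. The language is *rigid* if only the identity fixes $p$. It is *$d$-rigid* if only the identity fixes all of $s_1,\dots,s_d$.

Rigidity is the same as $L$-rigidity. Indeed, $s_k$ is the restriction of $p$ to length $k$ plus marginals of its restrictions to greater lengths, so $s_L,\dots,s_1$ determine $p$. If the positional unigram matrix $(\Pr[Y_i=a])_{i,a}$ has full column rank, then its columns are distinct and the language is rigid. Rigidity is much weaker: it allows stationary text and $L\ll K$.

## 4 UASR via the collision entropy of subsequences

### 4.1 Training

As in the theorem of Wang et al. (2026), the encoders $f_X:\mathcal X\to\mathcal Z$ and $f_Y:\mathcal Y\to\mathcal Z$ act symbol by symbol. Here $\mathcal Z$ is any set with at least $K$ elements. The post-nets $g_X,g_Y$ are any functions for which $q_X=g_X\circ f_X$ and $q_Y=g_Y\circ f_Y$ are distributions on strings. The shared representation $Z$ equals $f_X(X)$ or $f_Y(Y)$, each with probability $1/2$.

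Fix an order $d\ge1$ and a weight $\lambda>0$. Define a distribution $\nu$ on words of lengths $1,\dots,d$, and its collision entropy, by
$$\nu(w):=\frac{\lambda^{|w|}\,\mathbb EN_{|w|}(Z)[w]}{C_0},\qquad H_{d,\lambda}(Z):=-\log\sum_w\nu(w)^2.\tag{1}$$
The normalizer $C_0=\sum_{k=1}^d\lambda^k\,\mathbb E\binom{|Z|}{k}$ does not depend on the encoders. The training problem is
$$\min\ D_{\rm KL}(p_X\|q_X)+D_{\rm KL}(p\|q_Y)\quad\text{subject to}\quad H_{d,\lambda}(Z)\le h^*,\tag{2}$$
where $h^*$ is the smallest budget that permits zero loss. This budget depends only on the two unpaired distributions. Without noise it equals $H_{d,\lambda}(Y)$ for a $d$-rigid language, in analogy with the original constraint $H(Z)\le H(Y)$.

Whole strings would not suffice in (1). If all sentences have the same length and every syllable is doubled, encoded speech never equals encoded text. All injective encoders then have the same whole-string entropy.

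### 4.2 Inference

The learned recognizer is $f_Y^{-1}\circ f_X$. To analyze it, put
$$\Phi(x):=(\lambda^kN_k(x))_{k=1}^d,\qquad P:=\mathbb E\Phi(Y),\qquad Q:=\mathbb E\Phi(U).$$
For injective encoders, expanding the square in (1) gives
$$4C_0^2\,e^{-H_{d,\lambda}(Z)}=\|P\|^2+\|Q\|^2+2\big\langle\mathbb E\Phi(f_X(X)),\,\mathbb E\Phi(f_Y(Y))\big\rangle.\tag{3}$$
Low entropy therefore means a large overlap between the two modalities. The advantage of the true alignment over its relabeling by $\pi$ is the *margin*
$$\Gamma(\pi):=\langle Q,P-\pi P\rangle=\sum_{k=1}^d\lambda^{2k}\langle t_k,s_k-\pi s_k\rangle.$$
Given $n_X$ utterances and $n_Y$ sentences, we maximize the empirical overlap over bijections $\sigma:\mathcal X\to\mathcal Y$:
$$\hat y\in\arg\max_\sigma\sum_{i=1}^{n_X}\sum_{j=1}^{n_Y}\big\langle\Phi(\sigma(X^{(i)})),\Phi(Y^{(j)})\big\rangle.\tag{4}$$

## 5 Conclusion

An entropy constraint can align unpaired speech and text exactly even when the syllabifier is usually wrong. With the collision entropy of subsequences, this holds for every identifiable language under symmetric noise, and for almost every language in a random model under syllable-dependent noise. The Shannon constraint has no such guarantee.

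## Limitations

We retain symbol-wise encoders and equal inventory sizes, and the noise is independent across syllables. Exact recovery refers to the map $y^*$; a noisy utterance still has an unavoidable Bayes error. The results concern global minimizers, and we give neither an efficient optimizer nor experiments. Theorems A.1 and C.1 use different ranges of $\lambda$. Sample sizes can be exponential in $d$ or $L$, and their optimality is claimed only in $\rho$ and the confidence level.

## A Theoretical guarantee under segmentation and clustering noise

**Theorem A.1.** *Consider any minimizer $(f_X^*,g_X^*,f_Y^*,g_Y^*)$ of (2), and assume:*

1. *the noise is symmetric, with $\alpha>0$ and $\rho>0$;*
2. *the weight satisfies $2\lambda d\beta\,(K\mu/\alpha)^{d-1}\le\sqrt\alpha$;*
3. *the language is $d$-rigid (for $d=L$, simply rigid).*

*Then:*

*(a) $f_X^*$ and $f_Y^*$ are injective, and $(f_Y^*)^{-1}\circ f_X^*=y^*$.*

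*(b) If the segmentation noise is a DRC, then $p_X$ and $p$ also determine $P_T$ and $\rho$. The posterior $q^*_{Y|X}$ computed from these and from (a) is the true posterior. In particular, $D_{\rm KL}(p\,\|\,\mathbb E_Xq^*_{Y|X})=0$, and its argmax has the least possible sentence error.*

*Conversely, if the language is not rigid and the noise is symmetric, no procedure can determine $y^*$ from $p_X$, $p$ and the noise parameters.*

Assumption 2 restricts only the hyperparameter, and it involves neither $p$ nor $\rho$. For a DRC with at most $R$ copies, it reads $\lambda d(R-1)K^{d-1}\le\sqrt\mu$. With only deletions and substitutions, every $\lambda>0$ is allowed. Without noise and with $d=L$, the theorem gives the conclusions of Wang et al. (2026) for all rigid languages.

We use three lemmas, proved in Appendix B. The first two do not require symmetry.

**Lemma A.2.** *Suppose that every syllable occurs with positive probability in both $Y$ and $U$, and that $\Gamma(\pi)>0$ for all $\pi\ne\mathrm{id}$. Then every minimizer of (2) has injective encoders with $f_X=f_Y\circ y^*$.*

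**Lemma A.3.** *Define $B_r:V\to V^{\otimes r}$ by $B_re_a=\mathbb EN_r(W_a)$, and let $T_\rho=\rho I+(1-\rho)\mathbf 1\mathbf 1^\top/K$. Then*
$$t_l=T_\rho^{\otimes l}\sum_{k=1}^lA_{l,k}s_k,\qquad A_{l,k}:=\sum_{\substack{r_1+\dots+r_k=l\\ r_i\ge1}}B_{r_1}\otimes\dots\otimes B_{r_k}.$$

**Lemma A.4.** *Under Assumptions 1 and 2, every language and every permutation $\pi$ satisfy*
$$\Gamma(\pi)\ge\frac14\sum_{k=1}^d\lambda^{2k}\alpha^k\big\langle\Delta_k,T_\rho^{\otimes k}\Delta_k\big\rangle,\qquad\Delta_k:=s_k-\pi s_k.$$

*Proof of Theorem A.1.* The eigenvalues of the symmetric matrix $T_\rho^{\otimes k}$ are at least $\rho^k>0$. Lemma A.4 and $d$-rigidity therefore give $\Gamma(\pi)>0$ for $\pi\ne\mathrm{id}$. Since $\alpha,\rho>0$, every syllable occurs in $U$ with positive probability. Lemma A.2 proves (a).

For (b), let $G_Y$ and $G_T$ be the probability generating functions of $|Y|$ and $T$. The generating function of $|X|$ is $G_Y\circ G_T$. As $G_Y$ is strictly increasing on $[0,1]$, this determines $G_T$ and hence $P_T$.

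The vectors $t_l^0:=\sum_kA_{l,k}s_k$ are now known. Some $t_l^0$ with $l\le d$ is not a multiple of $\mathbf 1^{\otimes l}$, since otherwise $Q$ would be permutation invariant and $\Gamma$ would vanish. For this $l$, the observable quantity $\|t_l\|=\|T_\rho^{\otimes l}t_l^0\|$ is strictly increasing in $\rho$. So $\rho$ is determined, and with it the joint law of an utterance and its sentence.

For the converse, let $\pi\ne\mathrm{id}$ fix $p$. By symmetry it also fixes the law of $U$. The recognizers $y^*$ and $\pi\circ y^*$ then produce the same $p_X$. ∎

Since $\Gamma$ is linear in $Q$, part (a) also covers noise that is redrawn for each utterance independently of its text, as with unknown speakers. It suffices that Assumptions 1 and 2 hold for each draw and that $\mathbb E|U|^d<\infty$.

## B Proofs of Lemmas A.2–A.4

*Proof of Lemma A.2.* Injective encoders attain zero loss with $g_X=p_X\circ f_X^{-1}$ and $g_Y=p\circ f_Y^{-1}$. Conversely, suppose that a zero-loss encoder gives two symbols the same code. Their transposition then fixes the distribution of that modality. So some transposition $\pi$ fixes $P$ or $Q$, and in either case $\Gamma(\pi)=0$, a contradiction. The minimizers of (2) thus have injective encoders that maximize the overlap in (3).

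Such encoders define a partial injection $\sigma$ of $\mathcal Y$, with $\sigma(a)=y^*(x)$ whenever $f_Y(a)=f_X(x)$. The overlap is $\sum_wQ[\sigma w]P[w]$, summed over words whose letters lie in the domain of $\sigma$.

Extend $\sigma$ to a permutation $\pi$. All entries of $P$ and $Q$ are nonnegative, so the overlap is at most
$$\langle Q,\pi P\rangle=\langle Q,P\rangle-\Gamma(\pi).$$
It can reach $\langle Q,P\rangle$ only if $\pi=\mathrm{id}$. Even then, omitting a syllable $a$ from the domain loses at least $Q[a]P[a]>0$. Hence the identity on all of $\mathcal Y$ is the unique best $\sigma$. ∎

*Proof of Lemma A.3.* Condition on the sentence $y$, and call the string that replaces $y_i$ its $i$th block. A set of $l$ output positions meets some blocks $i_1<\dots<i_k$ in $r_1,\dots,r_k\ge1$ positions. The blocks are independent, so all sets of this type together contribute
$$B_{r_1}e_{y_{i_1}}\otimes\dots\otimes B_{r_k}e_{y_{i_k}}$$
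in expectation. Sum over the types and average over $y$. Clustering noise acts independently on distinct positions, which gives the factor $T_\rho^{\otimes l}$. ∎

*Proof of Lemma A.4.* We split the clustering noise evenly between the two sides of the inner product. Let $S=T_{\sqrt\rho}$, so that $S^2=T_\rho$, and put
$$u_k=S^{\otimes k}s_k,\qquad\tilde B_r=S^{\otimes r}B_rS^{-1},\qquad\eta_k=\|(I-\pi)u_k\|.$$
Define $\tilde A_{l,k}$ like $A_{l,k}$, with $\tilde B_r$ in place of $B_r$. All these operators commute with permutations. We have $\eta_k^2=\langle\Delta_k,T_\rho^{\otimes k}\Delta_k\rangle$, and Lemma A.3 gives
$$\Gamma(\pi)=\sum_{1\le k\le l\le d}\lambda^{2l}\big\langle\tilde A_{l,k}u_k,(I-\pi)u_l\big\rangle.\tag{5}$$

*(i) Norm bounds independent of $\rho$.* The matrix $B_r$ is nonnegative, with column sums $\mu_r$. Its vector of row sums, $B_r\mathbf 1$, is permutation invariant and has total mass $K\mu_r$. Every orbit of nonempty words has at least $K$ elements, so each row sum is at most $\mu_r$. The Schur test gives $\|B_r\|\le\mu_r$.

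The matrix $\tilde B_r^\top\tilde B_r$ commutes with all permutations, so it is a linear combination of $I$ and $\mathbf 1\mathbf 1^\top$. It therefore suffices to bound $\tilde B_r$ on $\mathbf 1$ and on $V_0$ separately.

- On $\mathbf 1$, we have $S^{-1}\mathbf 1=\mathbf 1$ and $\|S^{\otimes r}\|=1$.
- For $v\in V_0$, the entries of $B_rv$ sum to zero, and $S^{\otimes r}$ has norm $\sqrt\rho$ on such vectors. This cancels the factor in $S^{-1}v=v/\sqrt\rho$.

Hence $\|\tilde B_r\|\le\mu_r$, and
$$\|A_{l,k}\|,\ \|\tilde A_{l,k}\|\le\tbinom{l-1}{k-1}\mu^k\beta^{l-k}\le\mu^k(d\beta)^{l-k}.\tag{6}$$

*(ii) Terms with $k=l$.* By symmetry, $\tilde B_1=B_1=\alpha I+(\mu-\alpha)\mathbf 1\mathbf 1^\top/K$. Thus $\tilde A_{k,k}=B_1^{\otimes k}$ is symmetric, commutes with $\pi$, and has eigenvalues at least $\alpha^k$. Since $\pi$ is orthogonal,
$$\big\langle\tilde A_{k,k}u_k,(I-\pi)u_k\big\rangle=\tfrac12\big\langle\tilde A_{k,k}(I-\pi)u_k,(I-\pi)u_k\big\rangle\ge\tfrac12\alpha^k\eta_k^2.$$

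*(iii) Terms with $k<l$.* Write $u_k=u'+u''$, where $u'$ is fixed by $\pi$ and $u''$ is orthogonal to all vectors fixed by $\pi$. Then $\tilde A_{l,k}u'$ is fixed by $\pi$, so it is orthogonal to $(I-\pi)u_l$.

The cycles of $\pi$ on $\mathcal Y^k$ have length at most $K^k$. An $n$th root of unity other than 1 is at distance at least $4/n$ from 1. Therefore $\|u''\|\le K^k\eta_k/4$, and (6) yields
$$\big|\big\langle\tilde A_{l,k}u_k,(I-\pi)u_l\big\rangle\big|\le\tfrac14(K\mu)^k(d\beta)^{l-k}\eta_k\eta_l.$$

*(iv) Summation.* Put $x_k=\lambda^k\alpha^{k/2}\eta_k$ and $\theta=\lambda d\beta/\sqrt\alpha$. Assumption 2 gives $\theta\le\frac12$ and $(K\mu/\alpha)^k\theta\le\frac12$ for $k<d$. So the $(k,l)$ term of (5), for $k<l$, has absolute value at most
$$\tfrac14(K\mu/\alpha)^k\theta^{l-k}x_kx_l\le\tfrac14\,2^{-(l-k)}x_kx_l.$$
Apply Cauchy–Schwarz separately for each value of $l-k$. These terms total at most $\frac14\sum_kx_k^2$, while those with $k=l$ total at least $\frac12\sum_kx_k^2$. ∎

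## C Theoretical analysis under syllable-dependent noise

Without symmetry, no method works for all rigid languages. Take two one-syllable sentences with probabilities $\frac12+\epsilon$ and $\frac12-\epsilon$. Turning the first syllable into the second with probability $4\epsilon/(1+2\epsilon)$ gives the same data as swapping the labels without noise. We now show that, for large vocabularies and the class below, such languages are exceptional.

We set $\rho=1$, since substitutions can be absorbed into $W_a$. Write $M=B_1$, so that $M[b,a]=\mathbb E\#_b(W_a)$. Call the noise *$(R,\alpha,\Lambda)$-admissible* if, for all $a\ne b$,
$$|W_a|\le R,\qquad M[a,a]\ge M[b,a]+\alpha,\qquad\sum_{a'}M[b,a']\le\Lambda.$$
The last condition prevents one token from absorbing an unbounded number of syllables. The laws of the strings $W_a$ are otherwise arbitrary.

**Theorem C.1.** *Fix integers $L>R\ge1$ and constants $\alpha,\Lambda>0$, and let $k_0=\lceil L/R\rceil\ge2$. There is $c>0$ such that the following holds for all sufficiently large $K$, with $d=L$ and any $\lambda\ge K^L$.*

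*For each admissible noise, all but a fraction $\exp(-cK^{k_0-1})$ of the sets $\mathcal S\subseteq\mathcal Y^L$ have this property: when $p$ is uniform on $\mathcal S$, every minimizer of (2) has injective encoders with $f_Y^{-1}\circ f_X=y^*$.*

*If $L\ge(R+1)^2$, a single exceptional family of sets of this size serves for all admissible noises at once.*

None of these languages satisfies the rank condition, because $L<K$.

*Proof.* Implied constants depend only on $L,R,\alpha,\Lambda$. A uniformly random $\mathcal S$ has $p\propto\omega:=\mathbf 1+\xi$, where $\xi\in\{\pm1\}^{\mathcal Y^L}$ has independent uniform signs. We use the Hoeffding and Hanson–Wright inequalities (for the latter, see Rudelson and Vershynin, 2013). For any vector $v$, any square matrix $F$ and an absolute constant $c_0>0$,
$$\Pr[|\langle v,\xi\rangle|\ge z]\le2e^{-z^2/(2\|v\|^2)},\qquad\Pr[|\langle F\xi,\xi\rangle-\operatorname{tr}F|\ge z]\le2e^{-c_0\min(z^2/\|F\|_{\rm F}^2,\;z/\|F\|)}.$$

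Define $D_k:V^{\otimes L}\to V^{\otimes k}$ by $D_ke_y=N_k(y)$. It is a sum of $\binom Lk$ marginalization maps, so
$$\|D_k\|=O(K^{(L-k)/2}),\qquad D_k\mathbf 1=\tbinom LkK^{L-k}\mathbf 1.$$
Since $B_r=0$ for $r>R$, Lemma A.3 gives $t_L=\mathcal Ap$ with $\mathcal A=\sum_{k=k_0}^LA_{L,k}D_k$.

Fix a permutation $\pi$ that moves $m\ge2$ syllables, and put $J=I-\pi$. We bound from below
$$G:=\langle\mathcal A\omega,J\omega\rangle=\langle J^\top\mathcal A\mathbf 1,\xi\rangle+\langle J^\top\mathcal A\xi,\xi\rangle.$$
Let $E\subseteq\mathcal Y^L$ be the set of words containing a moved syllable. The matrix $J$ is supported on $E\times E$, and $\|J\|\le2$.

*(i) Mass estimates.* Each $B_r$ has column sums at most $2^R$. For any position $i$ and syllable $b$,
$$\sum_a\sum_{w:\,w_i=b}B_r[w,a]\le2^R\sum_aM[b,a]\le2^R\Lambda.$$
Hence the entries, row sums, column sums and operator norm of $A_{L,k}$ are $O(1)$. Moreover,
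$$\sum_{w\in E}\sum_vA_{L,k}[w,v]=O(mK^{k-1}).\tag{7}$$
To see this, choose a position and a moved syllable in one of $Lm$ ways. The tensor factor covering that position contributes $O(1)$, and each of the other $k-1$ factors contributes $O(K)$.

*(ii) The mean.* We have $\mathbb EG=\sum_y(\mathcal A[y,y]-\mathcal A[\pi y,y])$. The term $k=L$ contributes
$$\Big(\sum_aM[a,a]\Big)^L-\Big(\sum_aM[\pi a,a]\Big)^L\ge(\alpha K)^{L-1}\alpha m.$$
A term $k<L$ contributes at least $-\sum_{y\in E}\sum_{|I|=k}A_{L,k}[\pi y,y_I]$. By (7), this is at least $-O(mK^{L-2})$. Thus $\mathbb EG\ge\frac34\alpha^LmK^{L-1}$ for large $K$.

*(iii) Fluctuations.* By (7) and the bounds on entries and row sums, both $\|J^\top A_{L,k}\|_{\rm F}^2$ and $\|J^\top A_{L,k}\mathbf 1\|^2$ are $O(mK^{k-1})$. Consequently,
$$\|J^\top\mathcal A\|_{\rm F}^2=O(mK^{L-1}),\qquad\|J^\top\mathcal A\|=O(K^{(L-k_0)/2}),\qquad\|J^\top\mathcal A\mathbf 1\|^2=O(mK^{2L-k_0-1}).$$
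Take $z=\frac18\alpha^LmK^{L-1}$. The three exponents in the concentration inequalities have orders at least $mK^{L-1}$, $mK^{(L+k_0)/2-1}$ and $mK^{k_0-1}$. So $G\ge\frac12\alpha^LmK^{L-1}$ except with probability $4\exp(-\Omega(mK^{k_0-1}))$.

At most $K^m$ permutations move $m$ syllables, and $\sum_y\omega_y\le2K^L$. A union bound shows that, except with probability $\exp(-\Omega(K^{k_0-1}))$,
$$\langle t_L,s_L-\pi s_L\rangle\ge\tfrac14\alpha^LK^{-L-1}\quad\text{for all }\pi\ne\mathrm{id}.\tag{8}$$

*(iv) Recovery.* The inner products of order $k<L$ are $O(1)$, because all strings have bounded length. Hence
$$\Gamma(\pi)\ge\lambda^{2L-2}\big(\tfrac14\alpha^L\lambda^2K^{-L-1}-O(1)\big)>0.$$
Every syllable occurs in $\mathcal S$ except with probability at most $K2^{-K^{L-1}}$. It then occurs in $U$ too, since $M[a,a]\ge\alpha$. Lemma A.2 applies.

*(v) All noises at once.* A noise is specified by at most $K(K+1)^R$ probabilities. Take a grid of mesh $K^{-L-R-2}$ and pick one admissible noise from each cell that contains one. This selects $\exp(O(K^{R+1}\log K))$ noises.

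Within a cell, the law of each $W_a$ varies by $O(K^{-L-2})$ in total variation. The law of $U$ and the left side of (8) therefore vary by $O(K^{-L-2})$ as well. If $L\ge(R+1)^2$, then $k_0-1\ge R+2$, so a union bound over the selected noises succeeds. It gives (8), with $\frac18$ in place of $\frac14$, for every admissible noise. Step (iv) finishes the proof. ∎

## D Finite-sample analysis

Let $\hat Q$ and $\hat P$ be the corpus averages of $\Phi(y^*(X))$ and $\Phi(Y)$. Write $\varepsilon_X=\|\hat Q-Q\|$ and $\varepsilon_Y=\|\hat P-P\|$, and put
$$\gamma=\min_{\pi\ne\mathrm{id}}\|P-\pi P\|,\qquad\kappa=\min_{1\le k\le d}(\alpha\rho)^k,\qquad\bar\mu=\max(1,\mu)^d.$$
For a rigid language and $\pi\ne\mathrm{id}$, let $j(\pi)$ be the least $j$ such that $\pi$ changes some probability $\Pr[|Y|=\ell,\,Y_I=w]$ with $|I|=j$. Let $j^*=\max_{\pi\ne\mathrm{id}}j(\pi)$. The rank condition implies $j^*=1$.

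**Theorem D.1.** *Make the assumptions of Theorem A.1, and let $|W_a|\le R$.*

*(a) If $\varepsilon_X+2\bar\mu\varepsilon_Y\le\kappa\gamma/8$, then (4) returns $y^*$. For independent samples this holds with probability at least $1-\delta$ once*
$$\min(n_X,\ n_Y/\bar\mu^2)\ge C\,\frac{\Phi_{\max}^2\log(2/\delta)}{\kappa^2\gamma^2},\qquad\Phi_{\max}:=\sum_{k=1}^d\lambda^k\tbinom{RL}{k},$$
*where $C$ is an absolute constant.*

*(b) Let $d=L$, and fix $p$, $\lambda$ and the segmentation noise. There are $c',C'>0$ such that the following holds for all $\rho\le\frac12$ and $\delta\le\frac18$. The estimator (4) returns $y^*$ with probability at least $1-\delta$ if*
$$n_X\ge C'\rho^{-2j^*}\log(1/\delta)\quad\text{and}\quad n_Y\ge C'\log(1/\delta).$$
*Any estimator with this success probability for every $y^*$ needs $n_X\ge c'\rho^{-2j^*}\log(1/\delta)$, even if it knows $p$ and all noise parameters.*

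The first claim in (a) is deterministic. It therefore also covers domain mismatch and departures from the noise model.

*Proof.* The estimator is correct if $\hat\Gamma(\pi):=\langle\hat Q,\hat P-\pi\hat P\rangle>0$ for all $\pi\ne\mathrm{id}$. By bilinearity,
$$|\hat\Gamma(\pi)-\Gamma(\pi)|\le\varepsilon_X\|P-\pi P\|+\varepsilon_Y\|Q-\pi Q\|+2\varepsilon_X\varepsilon_Y.\tag{9}$$

(a) Let $D=\|P-\pi P\|\ge\gamma$. Lemma A.4 gives $\Gamma(\pi)\ge\kappa D^2/4$. Assumption 2 implies $\lambda d\beta\le\max(1,\mu)/2$. By Lemma A.3 and (6), the order-$l$ part of $Q-\pi Q$ therefore has norm at most
$$\bar\mu\sum_{k\le l}2^{-(l-k)}\lambda^k\|\Delta_k\|.$$
It follows that $\|Q-\pi Q\|\le2\bar\mu D$.

With $\varepsilon=\varepsilon_X+2\bar\mu\varepsilon_Y$, the right side of (9) is at most $\varepsilon D+\varepsilon^2/(4\bar\mu)$. This is less than $\kappa D^2/4$, because $\varepsilon\le\kappa D/8$ and $\kappa\le\bar\mu$.

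Finally, $\|\Phi\|\le\Phi_{\max}$. The error of a mean of $n$ independent samples has expectation at most $\Phi_{\max}/\sqrt n$, and one sample changes it by at most $2\Phi_{\max}/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$ the error is at most
$$\Phi_{\max}\big(1+\sqrt{2\log(2/\delta)}\big)/\sqrt n.\tag{10}$$
Applying this to both corpora proves (a).

(b) Implied constants may now depend on everything except $\rho$ and $\delta$. Decompose $V^{\otimes\ell}$ orthogonally by *degree*. The degree-$i$ part is spanned by products with $i$ factors in $V_0$ and the others equal to $\mathbf 1$, and $T_\rho^{\otimes\ell}$ acts on it as $\rho^i$. A vector has no components of degree below $j$ exactly when all its marginals on fewer than $j$ positions vanish.

Fix $\pi\ne\mathrm{id}$ and put $j=j(\pi)$. Let $h_\ell$ be the restriction of $p-\pi p$ to length $\ell$. Take the largest $\ell$ for which $h_\ell$ has a nonzero component of degree at most $j$. The vector $\Delta_\ell$ is $h_\ell$ plus marginals of longer $h_{\ell'}$, and those marginals have no components of degree at most $j$. Lemma A.4 thus gives
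$$\Gamma(\pi)=\Omega(\rho^j).$$

Next consider the string before clustering noise. Condition on $|Y|$ and on the block lengths, whose law does not depend on the syllables, by symmetry. Any set of fewer than $j$ output positions meets fewer than $j$ blocks. Its law therefore depends only on a marginal of $p$ that $\pi$ preserves. So the law of this string differs from its relabeling by $\pi$ only in degrees at least $j$. After clustering noise,
$$\|p_U-\pi p_U\|=O(\rho^j),\qquad\text{and hence}\qquad\|Q-\pi Q\|=O(\rho^j).$$
The right side of (9) is now $O(\varepsilon_X+\rho^j\varepsilon_Y)$. It suffices that $\varepsilon_X/\rho^{j^*}$ and $\varepsilon_Y$ be small constants, and (10) gives the upper bound.

For the lower bound, choose $\pi$ with $j(\pi)=j^*$. Since $\rho\le\frac12$, we have $p_U(x)\ge\Pr[|U|=|x|]\,(2K)^{-|x|}$. Therefore
$$D_{\rm KL}(\pi p_U\|p_U)\le\chi^2(\pi p_U\|p_U)=O(\rho^{2j^*}).$$
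Distinguishing $y^*$ from $\pi^{-1}\circ y^*$ amounts to testing $p_U$ against $\pi p_U$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities sum to at least $\frac12\exp(-n_XD_{\rm KL}(\pi p_U\|p_U))$. Requiring this to be at most $2\delta$ proves the claim. ∎

## E Failure of other entropies

In this appendix the boundaries are correct ($W_a=a$), and all sentences have length $L$. The Rényi entropy of order $\tau$ of a distribution $q$ is $(1-\tau)^{-1}\log\sum_wq(w)^\tau$, with Shannon entropy at $\tau=1$.

**Theorem E.1.** *Let $0<\rho<1$.*

*(a) For every rigid language, no pair of injective encoders satisfies the Shannon constraint $H(Z)\le H(Y)$.*

*(b) Let $\tau\in(0,\infty)\setminus\{2\}$. There is a two-syllable language, with a full-rank positional unigram matrix and $L=O_\tau(1/(1-\rho))$, for which every zero-loss solution of least order-$\tau$ entropy of $Z$ mislabels both tokens.*

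*(c) With a possibly larger $L$, the same failure occurs for the order-$\tau$ entropy of $\nu$, with $d=L$ and every $\lambda>0$.*

Here $\beta=0$, so by Theorem A.1 the objective (2) with $d=L$ succeeds on all these examples for every $\lambda$.

*Proof.* (a) A rigid $p$ is not uniform, and $T_\rho^{\otimes L}$ is doubly stochastic with positive entries. Strict concavity of $-x\log x$ gives $H(U)>H(Y)$. For injective encoders, $H(Z)\ge\frac12(H(U)+H(Y))>H(Y)$.

(b) Let $\mathcal Y=\{\pm1\}$ and let $L\ge3$ be odd. Write $\mathbb E_0$ for the uniform average on $\mathcal Y^L$, and $T$ for $T_\rho^{\otimes L}$. Put
$$\chi(y)=\prod_iy_i,\qquad\phi(y)=\sum_ia_iy_i,$$
where the $a_i$ are not all equal and $\sum_i|a_i|=1$. Then $|\phi|\le1$ and $v:=\mathbb E_0\phi^2\ge1/L$. For $0<|z|\le1$ and small $\epsilon>0$, define
$$p=2^{-L}\big(1+\tfrac12\phi\chi+\epsilon h\big),\qquad h=z\phi+\chi.$$
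The means $\mathbb EY_i=\epsilon za_i$ are not all equal, so the positional unigram matrix has rank two. Under the swap $y\mapsto-y$, the function $\phi\chi$ is even and $h$ is odd. Also,
$$T(\phi\chi)=\rho^{L-1}\phi\chi,\qquad Th=\rho z\phi+\rho^L\chi.$$

Neither $p$ nor $p_U$ is swap invariant, so zero-loss encoders are injective. Completing a partial matching of the two alphabets merges outcomes of positive probability, which strictly lowers the entropy. We therefore only need to compare the true matching $(+)$ with the swapped one $(-)$. Under them, $Z$ has law $2^{-L}m_\pm$, where
$$m_\pm=m_0+\tfrac\epsilon2(h\pm Th),\qquad m_0=1+\tfrac14(1+\rho^{L-1})\phi\chi\in[\tfrac12,\tfrac32].$$

Let $\Psi(x)=x^\tau/(\tau(\tau-1))$, or $\Psi(x)=x\log x$ if $\tau=1$. The entropy is a strictly decreasing function of $\mathbb E_0\Psi(m_\pm)$. Write $\psi(x)=\Psi''(x)=x^{\tau-2}$. In a Taylor expansion in $\epsilon$, the first-order terms vanish by parity, leaving
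$$\mathbb E_0\Psi(m_+)-\mathbb E_0\Psi(m_-)=\tfrac{\epsilon^2}2\,\mathbb E_0[\psi(m_0)\,h\,Th]+O(\epsilon^3).\tag{11}$$

Since $\tau\ne2$, the derivative $\psi'$ is nonzero and has constant sign. Choose $0<c_1\le C_1$, depending only on $\tau$, such that $\psi\le C_1$ and $|\psi'|\ge4c_1$ on $[\frac12,\frac32]$. As $\mathbb E_0[\phi\chi]=0$, the mean value theorem gives
$$\big|\mathbb E_0[\psi(m_0)\phi\chi]\big|=\big|\mathbb E_0[(\psi(m_0)-\psi(1))\phi\chi]\big|\ge c_1v.$$
Choose $z$ with sign opposite to this expectation and with $|z|=c_1/(2C_1)$. From
$$h\,Th=\rho z^2\phi^2+\rho^L+(\rho+\rho^L)z\phi\chi$$
we obtain
$$\mathbb E_0[\psi(m_0)\,h\,Th]\le\rho\Big(C_1\rho^{L-1}-\frac{c_1^2v}{4C_1}\Big).$$
This is negative once $\rho^{L-1}<c_1^2v/(4C_1^2)$. For small $\epsilon$, (11) then shows that the swapped matching has strictly smaller entropy. Taking $\phi=y_1$ gives $v=1$ and proves (b).

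(c) Take instead $a_i=(-1)^i\binom{L-1}{i-1}2^{1-L}$. Since $v\ge1/L$, the preceding argument applies for all large odd $L$.

Consider the operator that marginalizes out one position and sums over the choice of position. It sends $\chi$ to zero, and it sends $\phi$ to
$$2\sum_{i=1}^{L-1}\big((L-i)a_i+ia_{i+1}\big)y_i=0.$$
For $k<L$, the vector $s_k$ is a constant multiple of the result of applying this operator $L-k$ times to $p$. So $s_k$ and $t_k=T_\rho^{\otimes k}s_k$ are swap invariant.

Words shorter than $L$ thus contribute equally to $\sum_w\Psi(\nu(w))$ under both matchings. On words of length $L$, the distribution $\nu$ is proportional to $m_\pm$, with the same constant for both. The comparison is again decided by (11), in favor of the swap. ∎
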